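\documentclass[acmsmall,screen,nonacm]{acmart}

\usepackage{algorithmic,amsmath,amsthm,float}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RN}{\textnormal{RN}}
\newcommand{\ulp}{\textnormal{ulp}}
\newcommand{\lsb}{\textnormal{lsb}}
\newcommand{\TwoSum}{\textnormal{2Sum}}
\newcommand{\FastTwoSum}{\textnormal{Fast2Sum}}
\newcommand{\FinalStep}{\textnormal{FinalStep}}
\newcommand{\F}{\mathbb{F}}

\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}

\begin{document}
\title{Adding two double-word numbers with correct rounding in binary floating-point arithmetic: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Graillat, Muller, and Ogita proved that their algorithm CR-DWPlusDW rounds the sum of two double-word numbers correctly in binary precision $p \geq 6$ (with rounding to nearest even, an FMA, and no underflow or overflow). We give a short proof, free of relative error analysis, that is valid in the same setting for $p \geq 4$. The same lemmas show in a few lines that their other algorithm is correct for $p \geq 2$, without appealing to Shewchuk's theorem on sums of expansions.
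\end{abstract}

\maketitle

\section{Introduction}

Complex products, plane rotations, and $2 \times 2$ determinants all call for the evaluation of $ab+cd$. The sum or product of two floating-point numbers can be stored exactly as a double-word number. Hence an algorithm that adds two double-word numbers with \emph{correct rounding} gives the correctly rounded value of $ab+cd$, and likewise of $a+b+cd$, $a+b+c+d$, and $abc$. Graillat, Muller, and Ogita~\cite{GMO} recently designed two such algorithms. Their main result~\cite[Theorem~4.2]{GMO} is the correctness of the faster one in precision $p \geq 6$. Our purpose is to prove it more simply. We leave the algorithm unchanged, and we need only $p \geq 4$ (Theorem~\ref{th:main}).

\subsection{Notation and context}
\label{sec:notation}

The setting is that of~\cite{GMO}. The set of floating-point (FP) numbers of precision $p \geq 2$ is
\[
\F = \{ M \cdot 2^k : M, k \in \mathbb{Z},\ |M| < 2^p \}.
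\]
Exponents are unbounded, so there is neither underflow nor overflow. We write $\RN$ for rounding to nearest with ties to even, and we put $u = 2^{-p}$. A fused multiply-add (FMA) instruction provides $\RN(ab+c)$. For a nonzero $a \in \F$, we let $\ulp(a) = 2^{\lfloor \log_2 |a| \rfloor - p + 1}$, and $\lsb(a)$ is the largest power of $2$ of which $a$ is an integer multiple. We set $\ulp(0) = 0$ and $\lsb(0) = +\infty$. A \emph{double-word} (DW) number is a pair $(a_h,a_\ell) \in \F^2$ with $\RN(a_h+a_\ell) = a_h$. It satisfies $|a_\ell| \leq \frac12 \ulp(a_h)$.

The function $\RN$ is nondecreasing and odd, vanishes only at $0$, and commutes with multiplication by a power of $2$, which we call \emph{scaling}. Integers of magnitude at most $2^p$ are FP numbers, and FP numbers of magnitude at least $2^{p-1}$ are integers. So $\RN$ maps integers to integers and, by scaling, multiples of $2^k$ to multiples of $2^k$. Also, for real $\alpha$ and integer $k$,
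\begin{equation}
\label{eq:round}
|\alpha| \leq 2^k \quad\Longrightarrow\quad |\RN(\alpha)| \leq 2^k \ \text{ and } \ |\alpha - \RN(\alpha)| \leq 2^{k-1} u.
\end{equation}

Beyond these elementary facts, we use only two textbook results (see~\cite{Handbook}), for $a, b \in \F$:
\begin{itemize}
\item $\TwoSum(a,b)$, the algorithm of M{\o}ller and Knuth, returns the DW number $(s,t)$ given by $s = \RN(a+b)$ and $t = a+b-s$;
\item $\FastTwoSum(a,b)$, Dekker's algorithm~\cite{Dekker}, returns $s = \RN(a+b)$ and $t = \RN(b - \RN(s-a))$. It is \emph{exact}, meaning that it agrees with $\TwoSum(a,b)$, if $|a| \geq |b|$ (and, trivially, if $a = 0$).
\end{itemize}

\subsection{Earlier algorithms and proofs}

Kahan's algorithm evaluates $ab+cd$ with relative error at most $2u$, as shown by Jeannerod, Louvet, and Muller~\cite{JLM}, but its result is not always correctly rounded. For the correctly rounded algorithms of~\cite{GMO}, the only proofs we know are the original ones. The proof for the faster algorithm has five parts:
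\begin{enumerate}
\item the analysis of a midpoint test (Theorem~2.1 in~\cite{GMO});
\item the analysis of the last rounding (Lemma~2.2 there);
\item a comparison of exponents, in four subcases, that justifies a call to Fast2Sum (Lemma~4.1 there);
\item a divisibility argument with two auxiliary powers of $2$, which splits according to which rounding errors vanish;
\item a case analysis based on Sterbenz's lemma, followed by a chain of relative error bounds that ends with the condition $37u+37u^2 \leq 1$, whence $p \geq 6$.
\end{enumerate}

We dispense with parts (3) and (5) by means of one observation. Once the larger input is scaled so that its ulp is $2$, the sum of the two leading words is either a small integer or at least $2^{p-1}$ in magnitude, and all the low-order terms are bounded by $4$. We keep the ideas of the other three parts, but organize them around the single condition $|r| < \lsb(w_\ell)$ of Lemma~\ref{lem:final}. This merges (1) and (2) into one computation and removes all the cases from (4).

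The tools themselves are known. The relation $\prec$ of Section~\ref{sec:below} is Shewchuk's nonoverlapping property, and we propagate it as he does~\cite{Shewchuk}. Scaling the larger operand is customary in DW arithmetic; see Joldes, Muller, and Popescu~\cite{JMP}. Lemma~\ref{lem:fast} is a form of the divisibility condition for Fast2Sum found in~\cite{Dekker,ROO}. Yang et al.~\cite[Theorem~3.2]{Yang} have already applied that condition to the corresponding Fast2Sum in the usual, not correctly rounded, DW addition.

\section{Preliminary results}

\subsection{Following a rounding error through several additions}
\label{sec:below}

For a real number $\varepsilon$ and $a \in \F$, we write
\[
\varepsilon \prec a \quad\text{if}\quad |\varepsilon| < \lsb(a),
\]
and $\varepsilon \prec a, b$ if $\varepsilon \prec a$ and $\varepsilon \prec b$. The relation always holds when one side is zero. Every DW number satisfies $a_\ell \prec a_h$.

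\begin{lemma}
\label{lem:rules}
Let $a, b, c \in \F$, let $\varepsilon$ be real, and let $(s,t) = \TwoSum(a,b)$.
\begin{itemize}
\item[(i)] We have $t \prec s$. If $a \prec c$ or $b \prec c$, then $t \prec c$.
\item[(ii)] If $\varepsilon \prec a, b$, then $\varepsilon \prec s, t$.
\item[(iii)] If $\varepsilon \prec a, b$ and $b \prec a$, then $b + \varepsilon \prec a$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The pair $(s,t)$ is a DW number. Moreover $|t| \leq \min\{|a|,|b|\}$, because neither $a$ nor $b$ is closer to $a+b$ than $s$ is.

(ii) Any power of $2$ that divides $a$ and $b$ divides $s = \RN(a+b)$ and $t = a+b-s$.

(iii) This is clear if $a$ or $b$ is zero. Otherwise $\lsb(b) \leq |b| < \lsb(a)$, so $|b|$ and $\lsb(a)$ are distinct multiples of $\lsb(b)$. Hence $|b+\varepsilon| < |b| + \lsb(b) \leq \lsb(a)$.
\end{proof}

\subsection{Using Fast2Sum when the first operand is an integer}

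\begin{lemma}
\label{lem:fast}
Let $a, b \in \F$. If $a$ is an integer and $|b| < 2^p$, then $\FastTwoSum(a,b)$ is exact.
\end{lemma}

\begin{proof}
We may suppose $|a| < |b|$. Double both operands until $2^{p-1} \leq |b| < 2^p$. Then $a$ and $b$ are integers and $|a+b| < 2^{p+1}$, so $s = \RN(a+b)$ equals $a+b-\delta$ with $\delta \in \{-1,0,1\}$. Thus $s-a = b-\delta$ is an integer of magnitude at most $2^p$. It is computed exactly, and the last operation returns $\delta$.
\end{proof}

\subsection{Performing the last rounding}

Both algorithms of~\cite{GMO} end with the following instructions, in which we have written out the call to their midpoint test.

\begin{algorithm}[H]
\caption{\textbf{--~FinalStep}$(w_h,w_\ell,v)$. The common ending of Algorithms~8 and~9 of~\cite{GMO}.}
\label{alg:final}
\begin{algorithmic}[0]
\IF{$w_\ell = 0$}
\RETURN{$\RN(w_h+v)$}
\ENDIF
\STATE{$\omega \gets \RN(w_\ell + (u+2u^2) w_\ell)$}
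\STATE{$w' \gets \RN(w_h + (1-u)\omega)$ \quad // IsMidpoint$(w_h,w_\ell)$ is the test $w' \neq w_h$}
\IF{$w' = w_h$ \textbf{or} $v = 0$ \textbf{or} (($w_\ell > 0$) \textbf{XOR} ($v > 0$))}
\RETURN{$w_h$}
\ELSE
\RETURN{$\RN(w_h + \frac32 w_\ell)$}
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:final}
Let $p \geq 2$. If $(w_h,w_\ell)$ is a DW number, $w_\ell \neq 0$, and $r \prec w_\ell$, then $\FinalStep(w_h,w_\ell,\RN(r))$ returns $\RN(w_h+w_\ell+r)$.
\end{lemma}

\begin{proof}
Note that $w_h \neq 0$. After a change of signs and a scaling, we may suppose that $w_\ell > 0$ and that the next FP number above $w_h$ is $w_h+2$. Then $w_\ell \leq 1$, and $w_h + \theta$ rounds to $w_h$ for $0 < \theta < 1$ and to $w_h+2$ for $1 < \theta < 2$.
\begin{itemize}
\item Suppose $w_\ell < 1$. As $0$, $w_\ell$, and $1$ are distinct multiples of $\lsb(w_\ell) > |r|$, we have $0 < w_\ell + r < 1$, and the correct result is $w_h$. Now $w_\ell \leq 1-u$, so $0 < \omega \leq \RN(1+u^2-2u^3) = 1$. Hence $w' = w_h$, and $w_h$ is returned.
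\item Suppose $w_\ell = 1$. Since $|r| < 1$ and $\RN(w_h+1) = w_h$, the correct result is $w_h$ if $r \leq 0$ and $w_h+2$ if $r > 0$. Here $\omega = 1+2u$ and $1 < (1-u)\omega < 2$, so $w' \neq w_h$. The algorithm therefore returns $w_h$ if $r \leq 0$, and $\RN(w_h+\frac32) = w_h+2$ if $r > 0$. \qedhere
\end{itemize}
\end{proof}

\section{First algorithm, based on Shewchuk's sum of expansions}

We begin with the slower algorithm. Its original proof~\cite[Theorem~3.2]{GMO} relies on~\cite[Theorem~12]{Shewchuk}, which Lemma~\ref{lem:rules} makes unnecessary. This section is not used in the next one.

\begin{algorithm}[H]
\caption{\textbf{--~CR-DWPlusDW-Shewchuk}$(x_h,x_\ell,y_h,y_\ell)$. Algorithm~8 of~\cite{GMO}.}
\label{alg:first}
\begin{algorithmic}[0]
\STATE{$(\tau,z_4) \gets \TwoSum(y_\ell,x_\ell)$}
\STATE{$(t_h,t_\ell) \gets \TwoSum(\tau,x_h)$}
\STATE{$(\tau',z_3) \gets \TwoSum(y_h,t_\ell)$}
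\STATE{$(z_1,z_2) \gets \TwoSum(\tau',t_h)$}
\IF{$z_2 \neq 0$}
\RETURN{$\FinalStep(z_1,z_2,\RN(z_3+z_4))$}
\ENDIF
\STATE{$(w_h,w_\ell) \gets \FastTwoSum(z_1,z_3)$}
\RETURN{$\FinalStep(w_h,w_\ell,z_4)$}
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{th:first}
Let $p \geq 2$. Given any DW numbers $(x_h,x_\ell)$ and $(y_h,y_\ell)$, Algorithm~\ref{alg:first} returns $\RN(x_h+x_\ell+y_h+y_\ell)$.
\end{theorem}

\begin{proof}
The exact sum is $z_1+z_2+z_3+z_4$. Lemma~\ref{lem:rules}(i) gives $z_4 \prec \tau, x_h, y_h$ and $z_3 \prec \tau', t_h$. By (ii), it follows that $z_4 \prec z_1, z_2, z_3$ and $z_3 \prec z_1, z_2$.

If $z_2 \neq 0$, we have $z_3+z_4 \prec z_2$ by (iii), and Lemma~\ref{lem:final} applies. Suppose $z_2 = 0$. As $z_3 \prec z_1$, either $z_1 = 0$ or $|z_3| < |z_1|$, so Fast2Sum is exact. The sum is then $w_h+w_\ell+z_4$, with $z_4 \prec w_\ell$ by (ii). The claim is immediate if $w_\ell = 0$, and follows from Lemma~\ref{lem:final} otherwise.
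\end{proof}

\section{Second algorithm}

We now come to the faster algorithm and to the main result.

\begin{algorithm}[H]
\caption{\textbf{--~CR-DWPlusDW}$(x_h,x_\ell,y_h,y_\ell)$. Algorithm~9 of~\cite{GMO}.}
\label{alg:main}
\begin{algorithmic}[0]
\STATE{$(s_h,s_\ell) \gets \TwoSum(x_h,y_h)$}
\STATE{$(t_h,t_\ell) \gets \TwoSum(x_\ell,y_\ell)$}
\STATE{$(e_h,e_\ell) \gets \TwoSum(s_\ell,t_h)$}
\STATE{$(w_h,w_\ell) \gets \FastTwoSum(s_h,e_h)$}
\STATE{$v \gets \RN(e_\ell+t_\ell)$}
\RETURN{$\FinalStep(w_h,w_\ell,v)$}
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{th:main}
Let $p \geq 4$. Given any DW numbers $(x_h,x_\ell)$ and $(y_h,y_\ell)$, Algorithm~\ref{alg:main} returns $\RN(S)$, where $S = x_h+x_\ell+y_h+y_\ell$.
\end{theorem}

\begin{proof}
\emph{Step 1: scaling.} If $x_h = y_h = 0$, all variables are zero. Otherwise, by symmetry and scaling, we may suppose that $|y_h| \leq |x_h|$ and $2^p \leq |x_h| < 2^{p+1}$. Then $|x_\ell|, |y_\ell| \leq 1$, and \eqref{eq:round}, applied to the three calls to 2Sum in turn, gives
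\begin{equation}
\label{eq:bounds}
|s_\ell| \leq 2; \qquad |t_h| \leq 2, \quad |t_\ell| \leq u; \qquad |e_h| \leq 4, \quad |e_\ell| \leq 2u.
\end{equation}
If $|x_h+y_h| < 2^{p-1}$, then $|y_h| > 2^{p-1}$, so $x_h$ and $y_h$ are integers and their sum is an FP number. Therefore
\begin{equation}
\label{eq:alt}
|x_h+y_h| \geq 2^{p-1}, \qquad\text{or else}\qquad x_h+y_h \in \mathbb{Z} \ \text{ and } \ s_\ell = 0.
\end{equation}
Either way, $s_h$ is an integer. As $|e_h| < 2^p$, Fast2Sum is exact by Lemma~\ref{lem:fast}. So $(w_h,w_\ell)$ is a DW number, and $S = w_h+w_\ell+r$, where $r = e_\ell+t_\ell$ and $v = \RN(r)$.

\emph{Step 2: the branch $w_\ell \neq 0$.} We use Lemma~\ref{lem:rules}. Since $x_\ell \prec x_h$, $y_\ell \prec y_h$, and $s_\ell \prec s_h$, part (i) gives
\[
t_\ell \prec x_h, y_h, t_h \qquad\text{and}\qquad e_\ell \prec s_h, e_h.
\]
By (ii), the first relation passes to $s_h, s_\ell$, then to $e_h, e_\ell$, and then to $w_\ell$. The second also passes to $w_\ell$. Thus $t_\ell \prec w_\ell, e_\ell$ and $e_\ell \prec w_\ell$, so that $r \prec w_\ell$ by (iii). Lemma~\ref{lem:final} shows that the output is $\RN(S)$.

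\emph{Step 3: the branch $w_\ell = 0$.} We must show that $\RN(w_h+v) = \RN(w_h+r)$. If $s_\ell = 0$, then $e_\ell = 0$ and $v = t_\ell = r$. Otherwise, \eqref{eq:bounds}, \eqref{eq:alt}, and $p \geq 4$ give
\[
|w_h| = |x_h+y_h+t_h-e_\ell| \geq 2^{p-1} - 3 > 2^{p-2}.
\]
So $w_h$ and its two FP neighbors are multiples of $\frac12$. As $|r| \leq 3u$ and $3u \in \F$, both $|r|$ and $|v|$ are at most $3u < \frac14$. Hence $w_h+r$ and $w_h+v$ both round to $w_h$.
\end{proof}

\section*{Conclusion}

The correctness of CR-DWPlusDW follows from one scaling of its inputs and three elementary lemmas, with no relative error bounds. Barring underflow and overflow, the algorithm rounds correctly for every $p \geq 4$, and so do the evaluations of $ab+cd$, $a+b+cd$, $a+b+c+d$, and $abc$ that are built on it in~\cite{GMO}. We do not claim that this bound on $p$ is the best possible.

\end{document}
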